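\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Vq}{V^{\mathrm{quad}}}
\newcommand{\Va}{V^{\mathrm{abs}}}

\title{The Cost of Quadratic Self-Normalization\\ in Locating a Change in Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The self-normalized estimator of Zhao, Jiang and Shao locates a change of size
$\delta$ among $n$ observations to within $\sqrt n/|\delta|$, whereas the minimax
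error is $\delta^{-2}$. For a change in a univariate mean, we determine how much of
this gap can be closed by changing the self-normalizer. We maximize a squared CUSUM
contrast divided by an arbitrary quadratic form that is invariant to the two segment
means, is continuous in the partial sums, and uses the data being scanned. The best
error attainable uniformly in the size and location of the change has exact order
$\delta^{-2}\log n/\log\log n$. More generally, an integral test decides which
slowly varying losses relative to the minimax rate are attainable. The lower bound
holds for Gaussian white noise, and the matching construction covers weakly
dependent noise with summable fourth cumulants. A self-normalizer built from
absolute values removes the loss entirely. Both constructions extend to finitely
many well-separated changes of comparable size, using one local window per time
point.
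\end{abstract}

\noindent\textit{Keywords}: Change-point estimation; Grothendieck's inequality;
Localization rate; Long-run variance; Lower bound; Self-normalization

\section{Introduction}\label{sec:intro}

Change-point procedures for time series must account for the long-run variance,
which is hard to estimate when the mean may have changed. Self-normalization (SN)
replaces a consistent estimator by a functional of the partial sums whose limit is
random and proportional to the long-run variance \citep{Shao2010}.
\citet{ShaoZhang2010} adapted the idea to change-point testing by computing a
quadratic normalizer separately on the two sides of each candidate split.

\citet{Zhao2022} turned this test into a segmentation method, called SNCP, for a
broad class of parameters. They proved that the maximizer of the SN statistic
locates a change of size $\delta$ with error $O_p(\sqrt n/|\delta|)$. For the mean,
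least squares achieves $O_p(\delta^{-2})$ \citep{Bai1994}, which is minimax
\citep{Wang2020,Verzelen2020}. \citet[Remark 2]{Zhao2022} attribute the difficulty of
improving their rate to the self-normalizer, and for the mean they add a second
stage based on an unnormalized CUSUM. The recent extension to object-valued series
by \citet{Zhang2026} has the same rate $\sqrt n/|\delta|$ and reports the same
difficulty. Other SN location estimators appear in \citet{Pesta2018}, who prove
consistency for a supremum-type normalizer, and in \citet{Cheng2022}.

In this paper, we ask how accurate the maximizer can be when the self-normalizer is
chosen as well as possible. We answer this for a change in a univariate mean. The
normalizer may be any positive semidefinite quadratic form subject to three
conditions (Definition~\ref{def:sn}): it ignores the two segment means, it is
continuous in the partial sums, and it is not computed from a held-out sample. No
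regularity in the split point or in $n$ is assumed.

An optimal estimator has error below $m$ once $m\delta^2$ is large. Say that an
estimator attains the loss $\rho_n$ if its error is below $m$ once
$m\delta^2/\rho_n(m)$ is large, uniformly in the size and location of the change.
For slowly varying $\rho_n$ (Assumption~\ref{ass:rho}) and Gaussian white noise, we
show that some quadratic self-normalizer attains $\rho_n$ if and only if
\begin{equation}\label{eq:test}
\sup_n\int_1^n\frac{dm}{m\,\rho_n(m)\log\rho_n(m)}<\infty .
\end{equation}
Sufficiency also holds under weak dependence (Assumption~\ref{ass:X}). Thus the rate
$\sqrt n/|\delta|$ can be brought down to $\delta^{-2}\log n/\log\log n$, and no
factor of smaller order depending on $n$ alone is possible. Under the same
dependence assumption, we also construct a non-quadratic self-normalizer whose
maximizer has the minimax rate.

The lower bound concerns estimators that maximize an SN ratio with one window per
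split. It does not restrict two-stage procedures. Its proof combines Gaussian
hypercontractivity with the inequalities of Grothendieck and Hardy. Our continuity
condition follows the view of robustness in \citet{Muller2007}. The upper bounds use
maximal inequalities around the change-point in the manner of \citet{Bai1994} and
\citet{Lavielle2000}. We are not aware of an earlier localization lower bound for a
class of self-normalizers.

Section~\ref{sec:single} treats a single change-point, Section~\ref{sec:multiple}
treats segmentation, and Section~\ref{sec:conclusion} concludes. All proofs are in
the supplementary material.

We use the following notation. For $y\in\R^n$, let $S_i=S_i(y)=\sum_{t\le i}y_t$ and
$\|y\|_S=\max_i|S_i(y)|$. Let $e_k=(\mathbf 1\{t>k\})_{t=1}^n$, so that $e_0$ is the
vector of ones. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the
Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

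\section{Single Change-point Estimation}\label{sec:single}

\subsection{A class of SN-based estimators}

Fix $\epsilon\in(0,1/4)$, and put $h=\lfloor n\epsilon\rfloor$ and
$I_n=\{h,\dots,n-h\}$. We observe
\[
Y=\mu e_0+\delta e_{k_1}+X,\qquad k_1\in I_n,
\]
where $X=(X_1,\dots,X_n)^\top$ is centered noise. Each split $k\in I_n$ has a window
$(t_1,t_2]$. We use either the \emph{global} window $(0,n]$ for all $k$, or the
\emph{local} window $(k-h,k+h]$ for all $k$. The corresponding contrasts are
\[
D_k(y)=S_k-\frac knS_n\qquad\text{and}\qquad D_k(y)=S_k-\frac{S_{k-h}+S_{k+h}}2 .
\]
Given a normalizer $V_k:\R^n\to[0,\infty)$, define
\[
T_n(k)=D_k(Y)^2/V_k(Y),\qquad \widehat k\in\arg\max_{k\in I_n}T_n(k),
\]
with $0/0=0$, $x/0=\infty$ for $x>0$, and any rule for ties.

\begin{defn}\label{def:sn}
A quadratic self-normalizer is a family $V_k(y)=y^\top A_ky$, $k\in I_n$, of
symmetric positive semidefinite forms, depending on $n$, such that for some constants
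$C_0,c_0>0$ and all large $n$:
\begin{itemize}
\item[\rm(V1)] $A_ke_0=A_ke_k=0$ for all $k\in I_n$;
\item[\rm(V2)] $V_k(y)\le C_0\|y\|_S^2$ for all $k\in I_n$ and $y\in\R^n$;
\item[\rm(V3)] $V_a(e_b)\ge c_0n^2$ for at least one pair $a,b\in I_n$.
\end{itemize}
\end{defn}

For the mean, the statistics of \citet{ShaoZhang2010} and \citet{Zhao2022} on these
windows correspond to
\[
V_k=\frac1{t_2-t_1}\sum_{(p,q)\in\{(t_1,k),(k,t_2)\}}\ \sum_{i=p+1}^{q}
\Big\{S_i-S_p-\frac{i-p}{q-p}(S_q-S_p)\Big\}^2 .
\]
This family satisfies (V1), (V2) with $C_0=4$, and (V3) with $a=h$ and
$b=\lfloor3h/2\rfloor$.

\medskip\noindent\textbf{Remark 1} (The three conditions). Condition (V1) says that
the change does not inflate the normalizer at the true split. If $V_k(e_k)>0$, then
$T_n(k)$ stays bounded as a change at $k$ grows. Condition (V2) allows the normalizer
to be controlled by an invariance principle alone. If it fails, then along a
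subsequence there is a perturbation $y$ with $\|y\|_S=o(\sqrt n)$, which leaves the
invariance principle intact, and with $\max_kV_k(y)/n\to\infty$. Condition (V3) says
that the normalizer uses the data being scanned. It excludes, for example, a fixed
form in the first $h$ observations, for which $\widehat k$ is just the CUSUM
maximizer.

\subsection{Two multiscale self-normalizers}\label{subsec:construct}

Let $g=\lfloor h/8\rfloor$ and $H_s(y)=S_{s+g}-2S_s+S_{s-g}$. Both constructions
contain the coarse part
\[
V_k^0(y)=\frac1n\sum_{s=t_1+g}^{k-g}H_s(y)^2+\frac1n\sum_{s=k+g}^{t_2-g}H_s(y)^2 .
\]
This is a variance estimator based on differences of block sums, as in
\citet{WuZhao2007}, with blocks of length proportional to $n$.

The fine part reacts to a change close to the split. Fix a smooth
$\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Given
knots $1=l_0<l_1<\dots<l_N=g$, define for $0\le j<N$
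\[
\psi_j(t)=t\,\chi\Big(\frac t{l_j}\Big)\Big\{1-\chi\Big(\frac t{2l_{j+1}}\Big)\Big\},
\qquad
\Psi^\pm_{j,k}(y)=\sum_{t=1}^{n-1}\psi_j(\pm(t-k))\,(y_{t+1}-y_t).
\]
Then $\Psi^\pm_{j,k}(e_\tau)=\psi_j(\pm(\tau-k))$. Also $\psi_j(t)=t$ on
$[l_j,l_{j+1}]$, and $\psi_j$ vanishes outside $(l_j/2,2l_{j+1})$. For a target loss
$\rho_n:[1,n]\to[2,\infty)$, set
\begin{align}
\Vq_k&=V_k^0+\sum_{j,\pm}\frac{(\Psi^\pm_{j,k})^2}{\rho_n(l_j)},
& l_{j+1}&=\min\{l_j\rho_n(l_j),g\},\label{eq:Vq}\\
\Va_k&=\Big\{(V_k^0)^{1/2}+\sum_{j,\pm}(l_j/n)^{1/4}|\Psi^\pm_{j,k}|\Big\}^2,
& l_{j+1}&=\min\{2l_j,g\}.\label{eq:Va}
\end{align}
Neither normalizer uses $\delta$ or the distribution of the noise.

\subsection{Assumptions and theoretical results}

\begin{defn}\label{def:attain}
A normalizer attains the loss $\rho_n:[1,n]\to[1,\infty)$ if for every $\eta>0$ there
are $M$ and $n_0$ such that
\[
P(|\widehat k-k_1|\ge m)\le\eta
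\]
for all $n\ge n_0$, $k_1\in I_n$, $\mu\in\R$, integers $1\le m\le n$, and
$\delta\in\R$ with $m\delta^2\ge M\rho_n(m)$.
\end{defn}

A bounded loss corresponds to the minimax rate $\delta^{-2}$. The rate of
\citet{Zhao2022} corresponds to $\rho_n(m)=n/m$.

\begin{ass}\label{ass:rho}
We have $\rho_n\ge2$, and there is a constant $C_1$ such that
$|\rho_n(m)^{1/2}-\rho_n(m')^{1/2}|\le C_1|\log(m/m')|$ for all $n$ and
$m,m'\in[1,n]$.
\end{ass}

\begin{ass}\label{ass:X}
The series $\{X_t\}$ is strictly stationary with mean zero and finite fourth moment.
Its autocovariances and its fourth cumulants $\mathrm{cum}(X_0,X_s,X_t,X_u)$ are
absolutely summable. Moreover,
$n^{-1/2}S_{\lfloor nr\rfloor}(X)\Rightarrow\sigma W(r)$ in $D[0,1]$, where
$\sigma>0$ and $W$ is a standard Brownian motion.
\end{ass}

Assumption~\ref{ass:rho} covers every loss that is constant in $m$, as well as the
logarithmic losses in Corollary~\ref{cor} below. Each of the next three theorems
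holds for the global window and for the local window.

\begin{thm}[Lower bound]\label{thm:lower}
Let the $X_t$ be i.i.d.\ $N(0,1)$ and let $\rho_n$ satisfy Assumption~\ref{ass:rho}.
If some quadratic self-normalizer attains $\rho_n$, then \eqref{eq:test} holds.
\end{thm}

\begin{thm}[Matching construction]\label{thm:upper}
Suppose that Assumptions~\ref{ass:rho} and~\ref{ass:X} and condition \eqref{eq:test}
hold. Then $\Vq$ is a quadratic self-normalizer with the following properties.

\noindent{\rm(i)} If there is no change, then $\max_kT_n(k)=O_p(1)$, and the
Prokhorov distance between its law and its law under i.i.d.\ $N(0,1)$ noise tends to
zero.

\noindent{\rm(ii)} It attains the loss $\min\{\rho_n(m),n/m\}$, and hence the loss
$\rho_n$.
\end{thm}

By (i), the null distribution can be approximated by simulating white noise. By (ii),
the rate is never worse than $\sqrt n/|\delta|$. Evaluating \eqref{eq:test} in three
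cases gives the following.

\begin{cor}\label{cor}
Call a loss attainable if some quadratic self-normalizer attains it under i.i.d.\
$N(0,1)$ noise.

\noindent{\rm(i)} A loss $\rho_n\ge2$ that is constant in $m$ is attainable if and
only if $\liminf_n\rho_n\log\log n/\log n>0$.

\noindent{\rm(ii)} Let $x=3+\log(n/m)$ and $\gamma\ge0$. The loss $x(\log x)^\gamma$
is attainable if and only if $\gamma>0$.

\noindent{\rm(iii)} The loss $(2+\log m)^2$ is attainable. The resulting estimator
satisfies $\widehat k-k_1=O_p(1)$ for every fixed $\delta\ne0$.
\end{cor}

Part (iii) shows why uniformity in $\delta$ matters. A quadratic self-normalizer can
be rate optimal for changes of one order of magnitude, but not for all of them at
once. The obstruction is specific to quadratic forms.

\begin{thm}\label{thm:abs}
Suppose that Assumption~\ref{ass:X} holds. Then $(\Va_k)^{1/2}$ is a seminorm that
vanishes at $e_0$ and $e_k$, and $\Va$ satisfies {\rm(V2)}, {\rm(V3)} and conclusion
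{\rm(i)} of Theorem~\ref{thm:upper}. It attains the loss $\rho_n\equiv1$.
\end{thm}

\noindent\textbf{Remark 2} (Heuristics for the integral test). Move the split a
distance $m$ from the change. This lowers $\log D_k^2$ by about $m/n$. Conditions
(V1) and (V3) force the noise in $\log V_k$ to move at least as fast, and with
positive probability it outweighs the drop in the numerator. The maximizer is then
held in place only by the inflation $\delta^2V_k(e_{k_1})=:\delta^2m^2w(m)$, which
must exceed a multiple of $m$. So we need $w(m)\gtrsim1/\rho_n(m)$ at every scale.
Condition (V2) bounds the total weight of the contrasts that supply this inflation.
One contrast can serve about $\log\rho_n$ consecutive dyadic scales before its own
noise becomes too large. Adding over scales gives \eqref{eq:test}.

\section{Multiple Change-point Estimation}\label{sec:multiple}

Now let
\begin{equation}\label{eq:multi}
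Y=\mu e_0+\sum_{i=1}^Jc_i\delta\,e_{k_i}+X,\qquad 0=k_0<k_1<\dots<k_J<k_{J+1}=n,
\end{equation}
where $J\ge1$ and $c_1,\dots,c_J\ne0$ are fixed and unknown.

\subsection{The local-window segmentation algorithm}

We run Algorithm 1 of \citet{Zhao2022} with only the smallest of its nested windows,
as in the moving-window methods of \citet{Niu2012} and \citet{Eichinger2018}. Compute
$T_n(k)$ on the local window and fix a threshold $K_n$. Starting from $(s,e]=(0,n]$,
proceed as follows.
\begin{enumerate}
\item If $e-s<2h$, stop. Otherwise let $\widehat k$ maximize $T_n(k)$ over
$s+h\le k\le e-h$.
\item If $T_n(\widehat k)\le K_n$, stop. Otherwise record $\widehat k$ and repeat on
$(s,\widehat k]$ and on $(\widehat k,e]$.
\end{enumerate}
Let $\widehat k_1<\dots<\widehat k_{\widehat J}$ be the recorded points.

\subsection{Assumptions and theoretical results}

\begin{ass}\label{ass:multi}
For some $\epsilon_o>\epsilon$, we have $k_{i+1}-k_i\ge\epsilon_on$ for
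$0\le i\le J$. Moreover, $K_n\to\infty$ and $K_n=o(n\delta^2)$.
\end{ass}

\begin{thm}\label{thm:multi}
Suppose that Assumptions~\ref{ass:X} and~\ref{ass:multi} hold, and let
$1\le\iota_n\le n$ be integers. Then
\[
P\Big(\widehat J=J\ \text{ and }\ \max_{i\le J}|\widehat k_i-k_i|<\iota_n\Big)\to1
\]
in each of the following cases.

\noindent{\rm(i)} The normalizer is $\Vq$, the loss $\rho_n$ satisfies
Assumption~\ref{ass:rho} and \eqref{eq:test}, and
$\iota_n\delta^2/\min\{\rho_n(\iota_n),n/\iota_n\}\to\infty$.

\noindent{\rm(ii)} The normalizer is $\Va$ and $\iota_n\delta^2\to\infty$.
\end{thm}

For comparison, Theorem 3.1 of \citet{Zhao2022} requires
$\iota_n^2\delta^2/n\to\infty$. Case (ii) reaches the minimax rate with no refinement
stage. The first point recorded by the algorithm is the estimator of
Section~\ref{sec:single}, so Theorem~\ref{thm:lower} limits the uniform accuracy of
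this algorithm for every quadratic self-normalizer.

\section{Conclusion}\label{sec:conclusion}

For a change in a univariate mean, the slow rate of SN localization can be largely
repaired within the class of quadratic self-normalizers. A logarithmic cost remains
when the size of the change is unknown, and \eqref{eq:test} describes it exactly.
Replacing squares by absolute values removes that cost.

Two extensions are left open. Our lower bound does not cover a maximum over several
nested windows at each split. Our constructions are analyzed for the mean only, and
quantiles or other nonlinear parameters would require control of remainder terms on
short stretches of data.

\newpage
\begin{center}{\Large Supplementary Material}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:upper} proves
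Theorems~\ref{thm:upper}, \ref{thm:abs} and~\ref{thm:multi}. Throughout, $n$ is
large, and $c,C$ denote positive constants that may change between occurrences.

\section{The lower bound for quadratic self-normalizers}\label{sec:lower}

\subsection{Setting and lemmas}

Rescale so that $C_0=1$. In this section $c$ and $C$ depend only on $\epsilon$ and
$c_0$. We fix $\eta$, small in terms of these two constants. We then take $M\ge1$ from
Definition~\ref{def:attain}, and finally $\rho_0$, large in terms of
$\epsilon,c_0,\eta,M,C_1$. Put
\[
\rho=\{(M\rho_n)^{1/2}+\rho_0^{1/2}\}^2 .
\]
Then $\rho\ge\max(M\rho_n,\rho_0)$, and $\rho/\rho_n$ is bounded. By
Assumption~\ref{ass:rho},
\[
\big|\{\rho(m')/\rho(m)\}^{1/2}-1\big|\le C_1M^{1/2}\rho(m)^{-1/2}\log\theta,
\qquad\theta=\max(m/m',m'/m).
\]
For large $\rho_0$ it follows that
\begin{equation}\label{eq:slow}
\rho(m')\le\theta^{1/8}\rho(m),\qquad\text{and}\qquad
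\tfrac12\le\rho(m')/\rho(m)\le2\quad\text{if }\theta\le\rho(m)^{13}.
\end{equation}
Call the numbers $1,2,4,\dots$ dyadic. By \eqref{eq:slow}, for each $t\in[1,n]$,
\begin{equation}\label{eq:count}
\begin{gathered}
\text{at most $C\log\rho(t)$ dyadic $m$ satisfy $m\le t\le m\rho(m)^{13}$,}\\
\text{and each of them has $\rho(m)\ge\rho(t)/2$.}
\end{gathered}
\end{equation}
Let $\cD$ be the set of dyadic $m\le h/16$, and let $\cD'\subset\cD$ be the set of
dyadic $m$ with $m\rho(m)^{12}\le h$.

Write $F_k=V_k(X)$. By (V2) and Doob's inequality, $EF_k\le4n$. For symmetric $B$ we
have $\mathrm{Var}(X^\top BX)=2\|B\|_F^2$, so
$\|A_k-A_l\|_F\le\|F_k-F_l\|_2$. We use three classical inequalities.
\begin{itemize}
\item \emph{Hypercontractivity} \citep[Chapter 5]{Janson1997}. Every polynomial $Z$
of degree at most two in $X$ satisfies $\|Z\|_2\le C\|Z\|_1$. Hence
$E|Z|\mathbf 1_{\mathcal A}\le CP(\mathcal A)^{1/2}\|Z\|_1$ for every event
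$\mathcal A$.
\item \emph{Grothendieck's inequality} \citep[Theorem 2.3]{Pisier2012}. If a bilinear
form on $\R^n$ satisfies $|\varphi(x,x')|\le\|x\|_\infty\|x'\|_\infty$, then
$\sum_j\varphi(x_j,x_j)\le2\max_i\sum_jx_j(i)^2$. In partial-sum coordinates, (V2)
and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:GT}
\sum_jV_k(y_j)\le2\max_i\sum_jS_i(y_j)^2 .
\end{equation}
\item \emph{Hardy's inequality} \citep[Theorem 326]{Hardy1952}. For $a_i\ge0$, we have
$\sum_{s\ge1}(s^{-1}\sum_{i=1}^sa_i)^2\le4\sum_ia_i^2$.
\end{itemize}

For $r\in\cD$ and $\tau\in I_n$, define $\delta_r=\{\rho(r)/r\}^{1/2}$ and
\[
G(\tau,r)=\max_{k\in I_n,\ |k-\tau|<r}
\big\{|F_k-F_\tau|+2\delta_r|X^\top A_ke_\tau|\big\}.
\]
For $m\in\cD$, let $\kappa_m=\exp(64m/h)$, and let $\cP_m$ be the set of ordered
pairs $(\tau,v)\in I_n^2$ with $|\tau-v|=m$. Define
\begin{gather*}
L(m)=1+\frac1{nm}\sum_{\cP_m}E(F_\tau-F_v)_+
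=1+\frac1{nm}\sum_{u:\ u,u+m\in I_n}\|F_{u+m}-F_u\|_1,\\
L_+(m)=\frac1{nm}\sum_{\cP_m}E(F_\tau-\kappa_mF_v)_+,\qquad
w(m)=\frac1{nm^2}\sum_{\cP_m}V_v(e_\tau).
\end{gather*}
Note that $\kappa_m\le C$ and $(\kappa_m-1)EF_v\le Cm$.

The following lemmas hold under the hypotheses of Theorem~\ref{thm:lower}. The first
compares the maximizer with a competing split $v$. The second shows that accurate
localization forces regularity in $k$. The third bounds the random slope of the
normalizer from below. The last two limit, over all scales, the two effects that can
offset this slope.

\begin{lemma}\label{lem:compare}
Let $r\le m$ be in $\cD$, and let $\tau,v\in I_n$ with $|\tau-v|\le m$. Then
\begin{align}
E(F_\tau-\kappa_mF_v)_+&\le EG(\tau,r)+C\delta_r^2V_v(e_\tau)
+C\eta^{1/2}(\|F_\tau-F_v\|_1+m),\label{eq:cmp1}\\
\delta_r|A_ve_\tau|&\le C\{EG(\tau,r)+\delta_r^2V_v(e_\tau)
+\|F_\tau-F_v\|_1+m\}.\label{eq:cmp2}
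\end{align}
\end{lemma}

\begin{lemma}\label{lem:regular}
There is a constant $\Gamma\le C$ such that, for $m\in\cD$ and $\tau,v\in I_n$ with
$|\tau-v|\le m$,
\begin{equation}\label{eq:reg}
\|F_\tau-F_v\|_2\le\Gamma\rho(m)^2m,\qquad|A_ve_\tau|\le\Gamma\rho(m)^2m^{3/2}.
\end{equation}
In particular, $L(m)\le C\rho(m)^2$.
\end{lemma}

\begin{lemma}\label{lem:slope}
There is $c_*>0$, depending only on $\epsilon$ and $c_0$, such that
$L_+(m)\ge c_*L(m)$ for all $m\in\cD'$.
\end{lemma}

\begin{lemma}\label{lem:budget}
There are numbers $\widetilde w(m)\ge0$, $m\in\cD'$, such that
$w(m)\le\widetilde w(m)+C\rho(m)^{-2}$ and
$\sum_{m\in\cD'}\widetilde w(m)/\log\rho(m)\le C$.
\end{lemma}

\begin{lemma}\label{lem:hardy}
For each $\ell\in\cD$ there are numbers $b_\ell(r)\ge0$, indexed by $r\in\cD$ with
$r\ge\ell$, such that $\sum_rb_\ell(r)^2\le CL(\ell)^2$ and
\[
\frac1n\sum_{\tau\in I_n}EG(\tau,r)\le2rL(\ell)+2r\rho(r)^{1/2}b_\ell(r)
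+C\rho(r)^{5/2}r^{3/4}\ell^{1/4}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $\phi(m)=1/\{\rho(m)\log\rho(m)\}$. By \eqref{eq:slow} and the boundedness of
$\rho/\rho_n$, it suffices to show that the sum of $\phi(m)$ over dyadic $m\le n$ is
at most $C$. If $m\notin\cD'$, then $n\le m\rho(m)^{13}$. These $m$ contribute at most
$C$, by \eqref{eq:count} with $t=n$.

Split $\cD'$ into the sets
$\mathcal M_\Lambda=\{m\in\cD':\Lambda\le L(m)<2\Lambda\}$, with $\Lambda$ dyadic.
Fix a nonempty $\mathcal M_\Lambda$ and let $\ell$ be its smallest element. By
\eqref{eq:slow}, at most $C\log\rho(\ell)$ of its elements satisfy
$m<\ell\rho(m)^{12}$, and each of them has $\rho(m)\ge\rho(\ell)/2$. By
Lemma~\ref{lem:regular}, they contribute at most
$C/\rho(\ell)\le C\Lambda^{-1/2}$.

Now take $m\in\mathcal M_\Lambda$ with $m\ge\ell R^{12}$, where $R=\rho(m)$. Let $Q$
be the smallest dyadic number that is at least $64/c_*$, and set $r=m/(Q\Lambda)$.
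Lemma~\ref{lem:regular} gives $Q\Lambda\le R^3$. Hence $r\in\cD$, $r\ge\ell$ and
$\rho(r)\le2R$. Sum \eqref{eq:cmp1} over $\cP_m$, divide by $nm$, and apply
Lemma~\ref{lem:slope}. This gives
\[
c_*L(m)\le\frac2{nm}\sum_{\tau\in I_n}EG(\tau,r)+C\frac mr\rho(r)w(m)
+C\eta^{1/2}L(m).
\]
For small $\eta$, the last term is at most $c_*L(m)/2$. Lemmas~\ref{lem:budget}
and~\ref{lem:hardy}, together with $L(\ell)<2\Lambda$ and $\ell/m\le R^{-12}$, give
\[
\frac{c_*\Lambda}2\le\frac8Q+\frac{CR^{1/2}b_\ell(r)}\Lambda+CR^{-1/2}
+C\Lambda R\,\widetilde w(m)+\frac{C\Lambda}R .
\]
For large $\rho_0$, the first, third and fifth terms sum to at most $c_*\Lambda/4$.
One of the other two is therefore at least $c_*\Lambda/8$, so that
\[
1/\rho(m)\le C\,b_\ell(r)^2/\Lambda^4+C\,\widetilde w(m).
\]
The map $m\mapsto r$ is injective, and $\sum_rb_\ell(r)^2\le C\Lambda^2$. Thus
\[
\sum_{m\in\mathcal M_\Lambda}\phi(m)\le C\Lambda^{-1/2}+C\Lambda^{-2}
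+C\sum_{m\in\mathcal M_\Lambda}\frac{\widetilde w(m)}{\log\rho(m)} .
\]
Summing over dyadic $\Lambda$ and using Lemma~\ref{lem:budget} completes the
proof.\qed

\subsection{Proofs of the lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Write $\delta=\delta_r$ and $Y^\pm=X\pm\delta e_\tau$. Let $\mathcal E$ be the event
that the estimators computed from $Y^+$ and from $Y^-$ are both at distance less than
$r$ from $\tau$, and that
\[
|D_\tau(X)|\le\delta h/4,\qquad
\max_{k\in I_n,\,|k-\tau|\le m}|D_k(X)-D_\tau(X)|\le\delta m .
\]
We have $r\delta^2\ge M\rho_n(r)$ and $h\delta^2\ge m\delta^2\ge\rho_0$.
Definition~\ref{def:attain} and the inequalities of Chebyshev and Doob give
$P(\mathcal E^c)\le2\eta+C/\rho_0\le3\eta$.

For either window, $|D_\tau(e_\tau)|\ge h/2$ and
$|D_k(e_\tau)-D_\tau(e_\tau)|\le|k-\tau|$. So on $\mathcal E$ we have
$|D_k(Y^\pm)/D_\tau(Y^\pm)-1|\le8m/h\le1/2$ whenever $|k-\tau|\le m$. It follows that
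$D_v(Y^\pm)\ne0$ and $D_{\widehat k}(Y^\pm)^2\le\kappa_mD_v(Y^\pm)^2$. Since
$T_n(\widehat k)\ge T_n(v)$, we obtain
$V_{\widehat k}(Y^\pm)\le\kappa_mV_v(Y^\pm)$ for both signs.

Now $V_k(Y^\pm)=F_k\pm2\delta X^\top A_ke_\tau+\delta^2V_k(e_\tau)$, so
$V_{\widehat k}(Y^\pm)\ge F_\tau-G(\tau,r)$. Choose the sign that makes the middle
term nonpositive at $k=v$. On $\mathcal E$ this gives
\begin{equation}\label{eq:path}
F_\tau-\kappa_mF_v+2\delta|X^\top A_ve_\tau|\le G(\tau,r)+C\delta^2V_v(e_\tau).
\end{equation}
To get \eqref{eq:cmp1}, use \eqref{eq:path} on $\mathcal E$, hypercontractivity on
$\mathcal E^c$, and the bound
$\|F_\tau-\kappa_mF_v\|_1\le\|F_\tau-F_v\|_1+Cm$. To get \eqref{eq:cmp2}, integrate
\eqref{eq:path} over $\mathcal E$ and use
\[
E|X^\top A_ve_\tau|\mathbf 1_{\mathcal E}
\ge\{(2/\pi)^{1/2}-(3\eta)^{1/2}\}\,|A_ve_\tau|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
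Let $\Gamma$ be the smallest constant for which \eqref{eq:reg} holds. It is finite for
each $n$. We first bound $G$ in terms of $\Gamma$.

Fix $\tau\in I_n$ and $r\in\cD$. Let
$\xi_k=(F_k,2\delta_rX^\top A_ke_\tau)\in\R^2$, and write $|\cdot|_1$ for the $\ell_1$
norm. By (V1), $G(\tau,r)=\max_k|\xi_k-\xi_\tau|_1$, where $k$ ranges over the points
of $I_n$ with $|k-\tau|<r$. Also by (V1),
\begin{equation}\label{eq:split}
(A_{u+s}-A_u)e_\tau=(A_{u+s}-A_u)(e_\tau-e_u)+A_{u+s}e_u .
\end{equation}
Let $s\le r$ be dyadic, with $u$ and $u+s$ in this range. Since
$|e_\tau-e_u|\le r^{1/2}$, the vector in \eqref{eq:split} has norm at most
$2\Gamma\rho(s)^2sr^{1/2}$. With \eqref{eq:slow}, this gives
\[
\big\|\,|\xi_{u+s}-\xi_u|_1\big\|_2\le5\Gamma\rho(r)^{1/2}\rho(s)^2s
\le5\Gamma\rho(r)^{5/2}r^{1/4}s^{3/4}.
\]
Let $k(s)$ be the point of $\tau+s\Z$ obtained by rounding $k$ toward $\tau$. Then
$k(1)=k$ and $k(r)=\tau$. The points $k(s)$ and $k(2s)$ are equal or at distance $s$,
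and there are at most $2r/s$ unequal pairs. Bound the maximum over these pairs by the
root of the sum of squares, and add over dyadic $s<\ell$. For dyadic $\ell\le r$ we
get
\begin{equation}\label{eq:chain}
E\max_k|\xi_k-\xi_{k(\ell)}|_1\le C\Gamma\rho(r)^{5/2}r^{3/4}\ell^{1/4}.
\end{equation}

Given $m\in\cD$, put $R=\rho(m)$ and let $r$ be the largest dyadic number not
exceeding $\max(1,m/R)$. Then $m/(2R)\le r\le m$, so $\rho(r)\le2R$ and
$1\le m\delta_r^2\le4R^2$. If $r=1$, then $G(\tau,r)=0$. Otherwise $r\le m/R$, and
\eqref{eq:chain} with $\ell=r$ gives $EG(\tau,r)\le C\Gamma R^{3/2}m$. By (V1) and
(V2), $V_v(e_\tau)=V_v(e_\tau-e_v)\le m^2$ for $|\tau-v|\le m$.

Add \eqref{eq:cmp1} to the same inequality with $\tau$ and $v$ exchanged, and use
$(\kappa_m-1)E(F_\tau+F_v)\le Cm$. This gives
\[
\|F_\tau-F_v\|_1\le C(\Gamma R^{-1/2}+1)R^2m+C\eta^{1/2}\|F_\tau-F_v\|_1 .
\]
Absorb the last term and apply hypercontractivity to get
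$\|F_\tau-F_v\|_2\le C(\Gamma R^{-1/2}+1)R^2m$. Then \eqref{eq:cmp2} and
$\delta_r^{-1}\le m^{1/2}$ give $|A_ve_\tau|\le C(\Gamma R^{-1/2}+1)R^2m^{3/2}$. By
minimality, $\Gamma\le C(\Gamma\rho_0^{-1/2}+1)$. Hence $\Gamma\le2C$ for large
$\rho_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slope}]
We have $L_+(m)\ge L(m)-C$, so it suffices to show that $L_+(m)\ge c$. Take $a,b$
from (V3). Let $K=\exp(64n/h)\le C$, $f=e_b/|e_b|$ and $Z=f^\top X\sim N(0,1)$.
Since $A_bf=0$, the variable $F_b$ is independent of $Z$. On the other hand,
$E(F_a\mid Z)\ge Z^2V_a(f)\ge c_0nZ^2$. By Jensen's inequality,
\[
E(F_a-KF_b)_+\ge n\,E(c_0Z^2-4K)_+\ge cn .
\]
For $m\in\cD'$ and $|k-l|\le m$, Lemma~\ref{lem:regular} gives
$\|F_k-F_l\|_1\le Cn\rho_0^{-10}$. In particular, $|a-b|>m$.

Fix a residue class modulo $m$. List its members between $b$ and $a$ as
$v_0,\dots,v_p$, starting from the side of $b$. Then $|v_0-b|\le m$ and
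$|v_p-a|\le m$, so $E(F_{v_p}-KF_{v_0})_+\ge cn/2$. Since $\kappa_m^p\le K$,
\[
F_{v_p}-KF_{v_0}\le\sum_{i=1}^p\kappa_m^{p-i}(F_{v_i}-\kappa_mF_{v_{i-1}})
\le K\sum_{i=1}^p(F_{v_i}-\kappa_mF_{v_{i-1}})_+ .
\]
Take positive parts and expectations, and sum over the $m$ residue classes. This
gives $L_+(m)\ge c/(2K)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
Fix $v\in I_n$ and a sign. For integers $1\le s\le h$, let
$z_s=(e_{v\pm s}-e_v)/s$, so that $|z_s|=s^{-1/2}$. For $m\in\cD'$, let
$m^*=\lceil m\rho(m)^{12}\rceil\le h$. If $v\pm m\in I_n$, then
Lemma~\ref{lem:regular} gives
\[
|z_{m^*}^\top A_vz_m|\le C\rho(m)^2(m/m^*)^{1/2}\le C\rho(m)^{-2},
\]
and therefore
\[
m^{-2}V_v(e_{v\pm m})=V_v(z_m)\le V_v(z_m-z_{m^*})+C\rho(m)^{-2}.
\]
Let $\widetilde w(m)$ be $n^{-1}$ times the sum of $V_v(z_m-z_{m^*})$ over $v\in I_n$
and both signs. The first claim follows.

For $t\ge0$, the partial sum of $z_m-z_{m^*}$ at $v\pm t$ has absolute value
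\[
f_m(t)=\min(t/m,1)-\min(t/m^*,1)\le\min(t/m,1)\,\mathbf 1\{t<m^*\},
\]
and the partial sums vanish on the other side of $v$. By \eqref{eq:count},
\[
\sum_{m\in\cD'}\frac{f_m(t)^2}{\log\rho(m)}
\le\sum_{m\in\cD':\,m>t}\frac{t^2}{m^2}
+\sum_{m\in\cD':\,m\le t<m^*}\frac1{\log\rho(m)}\le C .
\]
Apply \eqref{eq:GT} to the vectors $(z_m-z_{m^*})/\{\log\rho(m)\}^{1/2}$, and sum
over $v$ and both signs. This gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hardy}]
For $u$ with $u,u+\ell\in I_n$, put $B_u=A_{u+\ell}-A_u$. By \eqref{eq:chain} and
$\Gamma\le C$, replacing $k$ by $k(\ell)$ in $G(\tau,r)$ costs at most
$\Delta=C\rho(r)^{5/2}r^{3/4}\ell^{1/4}$ in expectation. Telescope from $\tau$ to
$k(\ell)$ in steps of length $\ell$, and use \eqref{eq:split}. This gives
\[
EG(\tau,r)\le\Delta+\sum_{u\in\tau+\ell\Z,\ |u-\tau|<r}
\big\{\|F_{u+\ell}-F_u\|_1+2\delta_r|B_u(e_\tau-e_u)|
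+2\delta_r|A_{u+\ell}e_u|\big\}.
\]
By Lemma~\ref{lem:regular} and \eqref{eq:slow}, the third terms sum to at most
$C\rho(r)^{1/2}\rho(\ell)^2(r\ell)^{1/2}\le C\Delta$.

Now sum over $\tau$ and divide by $n$. Each $u$ occurs for at most $2r/\ell$ values
of $\tau$, so the first terms contribute at most $2rL(\ell)$. The second terms
contribute $2r\rho(r)^{1/2}b_\ell(r)$, where
\[
b_\ell(r)=\frac1n\sum_u\gamma_u(r),\qquad
\gamma_u(r)=r^{-3/2}\sum_{0<|s|<r/\ell}|B_u(e_{u+s\ell}-e_u)|,
\]
and $s$ is restricted to $u+s\ell\in I_n$.

Fix $u$ and put $x_s=|B_u(e_{u+s\ell}-e_u)|/(|s|\ell^{1/2})$. The vectors
$\ell^{-1/2}(e_{u+i\ell}-e_{u+(i-1)\ell})$ are orthonormal, so the squared norms of
their images under $B_u$ sum to at most $\|B_u\|_F^2$. Hardy's inequality, applied on
each side of $u$, gives $\sum_sx_s^2\le4\|B_u\|_F^2$. By the Cauchy--Schwarz
inequality,
\[
\sum_r\gamma_u(r)^2\le\sum_r\frac2{r^2}\sum_{0<|s|<r/\ell}s^2x_s^2
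\le\frac C{\ell^2}\sum_sx_s^2\le\frac C{\ell^2}\|F_{u+\ell}-F_u\|_1^2 ,
\]
where $r$ runs over dyadic values and the last step uses hypercontractivity.
Minkowski's inequality now gives $\{\sum_rb_\ell(r)^2\}^{1/2}\le CL(\ell)$.
\end{proof}

\section{Localization by the multiscale self-normalizers}\label{sec:upper}

In this section $V$ is either $\Vq$, with $\rho_n$ satisfying
Assumption~\ref{ass:rho} and \eqref{eq:test}, or $\Va$. Put
$\bar\rho(m)=\min\{\rho_n(m),n/m\}$ in the first case and $\bar\rho\equiv1$ in the
second. Assumption~\ref{ass:X} is in force. Constants do not depend on $n$, $\mu$,
$\delta$, $m$ or the locations of the changes.

\subsection{Preliminary bounds}\label{subsec:prelim}

\textbf{The noise.} For vectors $a$, matrices $B$ and $q\ge1$,
\begin{equation}\label{eq:noise}
E(a^\top X)^2\le C|a|^2,\quad \mathrm{Var}(X^\top BX)\le C\|B\|_F^2,\quad
E\max_{|t-u|\le q}|S_t(X)-S_u(X)|^2\le Cq .
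\end{equation}
The first two bounds hold because the covariance matrices of $(X_t)_t$ and of
$(X_sX_t)_{s,t}$ have bounded absolute row sums. With $B=aa^\top$, they show that a
sum of $s$ consecutive terms has $L^4$ norm at most $Cs^{1/2}$. Dyadic chaining then
bounds the $L^4$ norm of the maximum by $C\sum_s(q/s)^{1/4}s^{1/2}\le Cq^{1/2}$,
where $s\le q$ is dyadic.

Given $\eta>0$, there is a constant $C_\eta$ such that the event
\[
\mathcal B=\Big\{\|X\|_S^2\le C_\eta n,\quad
\min_{k\in I_n}\frac1n\sum_{s=k+g}^{k+2g}H_s(X)^2\ge\frac n{C_\eta}\Big\}
\]
has probability at least $1-\eta/2$ for large $n$. Indeed, the minimum divided by $n$
converges in law to
\[
\sigma^2\min_{\epsilon\le u\le1-\epsilon}\int_{u+\epsilon/8}^{u+\epsilon/4}
\{W(s+\epsilon/8)-2W(s)+W(s-\epsilon/8)\}^2ds .
\]
This limit is almost surely positive, since the integrand is continuous and is almost
surely nonzero at every rational $s$.

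\medskip\noindent\textbf{The contrasts.} We have $H_s(e_\tau)=(g-|s-\tau|)_+$ and
$|H_s(y)|\le4\|y\|_S$. Summation by parts gives
\[
\Psi^\pm_{j,k}(y)=\sum_ta(t-k)y_t=\sum_t\dot a(t-k)S_t(y),
\]
where $a(t)=\psi_j(\pm(t-1))-\psi_j(\pm t)$ and $\dot a(t)=a(t)-a(t+1)$. Both
sequences are supported in $l_j/2-1\le\pm t\le2l_{j+1}+1$. We have $|\psi_j'|\le C$.
Moreover, $|\psi_j''|$ is at most $C/l_j$ on $[l_j/2,l_j]$, at most $C/l_{j+1}$ on
$[l_{j+1},2l_{j+1}]$, and zero elsewhere. Hence
\begin{equation}\label{eq:coef}
\sum_ta(t)^2\le Cl_{j+1},\quad\sum_t\dot a(t)^2\le C/l_j,\quad
\sum_t|\dot a(t)|\le C,\quad\sum_t\dot a(t)=0 .
\end{equation}
The coefficient sequence of $\Psi^\pm_{j,k+1}-\Psi^\pm_{j,k}$ is a translate of
$\dot a$. Since $l_{j+1}\ge2l_j$ for $j<N-1$, each integer belongs to a bounded number
of the supports.

\medskip\noindent\textbf{The weights.} Consider $\Vq$. Property \eqref{eq:slow} used
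only Assumption~\ref{ass:rho}. Taking $M=1$ there shows that
$\rho_n(q)\le C(q/m)^{1/8}\rho_n(m)$ for $q\ge m$, and that $\rho_n$ is within a
constant factor of $\rho_n(l_j)$ on $[l_j,l_{j+1}]$. For $j<N-1$, the part of the
integral in \eqref{eq:test} over this interval is thus at least $c/\rho_n(l_j)$.
Therefore
\begin{equation}\label{eq:weights}
\sum_j1/\rho_n(l_j)\le C .
\end{equation}
The weights in $\Va$ also have a bounded sum.

It follows that, for both normalizers, $V_k^{1/2}$ is a seminorm that depends only on
the data in the window, vanishes at $e_0$ and $e_k$, and satisfies
$V_k^0\le V_k\le C\|\cdot\|_S^2$. For integers $1\le d\le g$,
\begin{equation}\label{eq:cubic}
V_k^0(e_{k\pm d})=n^{-1}(1^2+\dots+d^2)\ge d^3/(3n).
\end{equation}
Taking $k=h$ and $d=g$ gives (V3).

\medskip\noindent\textbf{The slope.} For $k,k+1\in I_n$,
\begin{equation}\label{eq:slope}
E|\Vq_{k+1}(X)-\Vq_k(X)|\le C .
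\end{equation}
In $V^0$, at most four summands enter or leave, and each has mean at most $C$. The
increment of the fine part is a quadratic form $X^\top BX$, which has mean zero by
stationarity. By \eqref{eq:coef}, the term $(j,\pm)$ of $B$ has Frobenius norm at most
$C\rho_n(l_j)^{-1}(l_{j+1}/l_j)^{1/2}\le C\rho_n(l_j)^{-1/2}$. Bounded overlap and
\eqref{eq:weights} give $\|B\|_F^2\le C$. Now \eqref{eq:slope} follows from
\eqref{eq:noise}.

\subsection{Behavior of the statistic}

Consider model \eqref{eq:multi} with $k_1,\dots,k_J\in I_n$ at mutual distances at
least $\epsilon_on$, where $\epsilon_o>\epsilon$. The window is local, or else $J=1$.
Put $d(k)=\min_{1\le i\le J}|k-k_i|$ and
$\zeta=\min\{\epsilon/16,(\epsilon_o-\epsilon)/2\}$.

\begin{pro}\label{pro:main}
For each $\eta>0$ there are $M$, $C_*$ and $n_0$ with the following property. If
$n\ge n_0$, $1\le m\le n$ and $m\delta^2\ge M\bar\rho(m)$, then with probability at
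least $1-\eta$, for all $k\in I_n$ and $1\le i\le J$:
\begin{itemize}
\item[\rm(a)] $T_n(k_i)\ge n\delta^2/C_*$;
\item[\rm(b)] $T_n(k)\le C_*(1+\delta^2x^2/n)$ if the window is local, $0\le x\le g$
and $d(k)\ge h-x$;
\item[\rm(c)] $T_n(k)<T_n(k_i)$ if $d(k)>\zeta n$;
\item[\rm(d)] $T_n(k)<T_n(k_i)$ if $m\le|k-k_i|\le\zeta n$.
\end{itemize}
\end{pro}

\begin{proof}
We work on $\mathcal B$. Constants may depend on $\eta$ but not on $M$, which is
chosen last. Note that $n\delta^2\ge M$. If $|k-k_i|\le\zeta n$, then $k_i$ is the
only change in the window of $k$, and $|k-k_i|\le g$.

(a) For large $M$, we have
$|D_{k_i}(Y)|\ge|c_i\delta|h/2-2\|X\|_S\ge c|\delta|n$. Also
$V_{k_i}(Y)=V_{k_i}(X)\in[cn,Cn]$.

(b) The local contrast satisfies $|D_k(e_\tau)|=(h-|k-\tau|)_+/2$, so
$|D_k(Y)|\le C(|\delta|x+n^{1/2})$. For $k+g\le s\le k+2g$ we have $H_s(Y)=H_s(X)$,
so $V_k(Y)\ge cn$. Parts (a) and (b) fix $C_*$.

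(c) Let $\zeta'=\min\{\zeta,1/(2C_*)\}$. If the window is local and
$d(k)\ge h-\zeta'n$, the claim follows from (a) and (b) for large $M$. Otherwise one
of $(t_1,k]$ and $(k,t_2]$ contains exactly one change, at distance at least
$\zeta'n$ from both of its ends. The formula for $H_s(e_\tau)$ then shows that
$|H_s(EY)|\ge c\zeta'|\delta|n$ for at least $\zeta'n/2$ of the indices $s$ in
$V_k^0$. Hence, for large $M$,
\[
V_k(Y)^{1/2}\ge V^0_k(EY)^{1/2}-Cn^{1/2}\ge c|\delta|n .
\]
Since $|D_k(Y)|\le C|\delta|n$, we get $T_n(k)\le C<n\delta^2/C_*$.

(d) Fix $i$. For $q\in\{m,2m,4m,\dots\}$ with $q\le\zeta n$, let $\cK_q$ be the set of
$k\in I_n$ with $q\le|k-k_i|<2q$ and $|k-k_i|\le\zeta n$. Put
\[
\lambda_q=q\delta^2/\bar\rho(q)\ge cM(q/m)^{1/2}.
\]
It suffices to show that the event that $\mathcal B$ holds and (d) fails on $\cK_q$
has probability at most $C\lambda_q^{-1/2}$. These bounds sum over $q$ and $i$ to at
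most $CM^{-1/2}\le\eta/2$.

By \eqref{eq:noise}, we have $\max_{\cK_q}|D_k(X)-D_{k_i}(X)|\le|\delta|q$ outside an
event of probability at most $C/\lambda_q$. In that case
$D_k(Y)^2\le(1+Cq/n)D_{k_i}(Y)^2$ on $\cK_q$. Since
$V_{k_i}(Y)=V_{k_i}(X)\in[cn,Cn]$, it is enough to prove, for a fixed $C'$ and all
$k\in\cK_q$, that
\begin{equation}\label{eq:goal}
V_k(Y)-V_{k_i}(X)>C'q\qquad\text{or}\qquad
V_k(Y)^{1/2}-V_{k_i}(X)^{1/2}>C'qn^{-1/2}.
\end{equation}

\emph{The case $V=\Vq$.} Call a contrast in $V_k$ active if it does not vanish at
$e_{k_i}$. Let $N_k$ be the sum of the active terms of $V_k(X)$. Applying
$(x+y)^2\ge y^2/2-x^2$ to the active terms gives
\[
V_k(Y)-V_{k_i}(X)\ge\tfrac12c_i^2\delta^2V_k(e_{k_i})-Z_q,\qquad
Z_q=\max_{k\in\cK_q}\{|V_k(X)-V_{k_i}(X)|+2N_k\}.
\]
The term of \eqref{eq:Vq} with $l_j\le|k-k_i|\le l_{j+1}$, together with
\eqref{eq:cubic}, shows that $V_k(e_{k_i})\ge cq^2/\bar\rho(q)$. Thus
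$V_k(Y)-V_{k_i}(X)\ge c\lambda_qq-Z_q$.

We claim that $EZ_q\le Cq$. For the first part of $Z_q$, this follows by summing
\eqref{eq:slope}. At most $2q$ terms of $V_k^0$ are active, and each is at most
$16\|X\|_S^2/n$, which has bounded mean. A fine contrast can be active on $\cK_q$ only
if $l_j<4q$ and $l_{j+1}>q/2$, which holds for a bounded number of $j$. For these $j$,
\eqref{eq:coef} gives
\[
\max_{k\in\cK_q}|\Psi^\pm_{j,k}(X)|\le C\max_{|t-k_i|\le7l_{j+1}}|S_t(X)-S_{k_i}(X)|.
\]
By \eqref{eq:noise}, each such term adds at most
$Cl_{j+1}/\rho_n(l_j)\le Cl_j\le Cq$ to $EZ_q$. This proves the claim. By Markov's
inequality, for large $M$ the first inequality in \eqref{eq:goal} fails with
probability at most $C/\lambda_q$.

\emph{The case $V=\Va$.} All but at most $Cq$ summands of $V^0_{k_i}(X)$ occur
unchanged in $V_k^0(Y)$, and on $\mathcal B$ each summand is at most $C$. Since
$V^0_{k_i}(X)\ge cn$,
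\[
V_k^0(Y)^{1/2}\ge V^0_{k_i}(X)^{1/2}-Cqn^{-1/2}.
\]
Put $\alpha_j=(l_j/n)^{1/4}$ and $\nu=(q/n)^{1/4}q^{1/2}$, so that
$\nu\ge qn^{-1/2}$. Contrasts with $l_j\ge4q$ are not active. The term of
\eqref{eq:Va} with $l_j\le|k-k_i|\le l_{j+1}$, evaluated at $c_i\delta e_{k_i}$, is at
least $c(q/n)^{1/4}|\delta|q=c\lambda_q^{1/2}\nu$. By the triangle inequality,
\[
V_k(Y)^{1/2}-V_{k_i}(X)^{1/2}\ge(c\lambda_q^{1/2}-C)\nu-Z_q',
\]
where $Z_q'$ is the maximum over $k\in\cK_q$ of
\[
\sum_{l_j<4q,\,\pm}\alpha_j\{|\Psi^\pm_{j,k}(X)|+|\Psi^\pm_{j,k_i}(X)|\}
+\sum_{l_j\ge4q,\,\pm}\alpha_j|\Psi^\pm_{j,k}(X)-\Psi^\pm_{j,k_i}(X)| .
\]
Each contrast in the first sum is at most
$C\max_{|t-k_i|\le Cq}|S_t(X)-S_{k_i}(X)|$. In the second sum, each difference is
bounded by a sum of at most $4q$ absolute one-step increments, which does not depend
on $k$. Hence \eqref{eq:noise} and \eqref{eq:coef} give
\[
EZ_q'\le C\sum_{l_j<4q}\alpha_jq^{1/2}+C\sum_{l_j\ge4q}\alpha_jql_j^{-1/2}\le C\nu .
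\]
For large $M$, the second inequality in \eqref{eq:goal} therefore fails with
probability at most $C\lambda_q^{-1/2}$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:abs}}

The structural properties were verified in Section~\ref{subsec:prelim}. The
localization claims follow from Proposition~\ref{pro:main}(c) and (d) with $J=1$,
$c_1=1$ and $\epsilon_o=1$.

Suppose that there is no change. On $\mathcal B$ we have $D_k(X)^2\le Cn$ and
$V_k(X)\ge cn$ for all $k$, so $\max_kT_n(k)=O_p(1)$. By the invariance principle and
Skorokhod's representation, $X$ can be coupled for each $n$ with a standard Gaussian
vector $X'$ so that $\|X/\sigma-X'\|_S=o_p(n^{1/2})$. The maps $D_k$ and $V_k^{1/2}$
are Lipschitz for $\|\cdot\|_S$, uniformly in $k$ and $n$, and $T_n$ is scale
invariant. Using $\mathcal B$ for both $X$ and $X'$, the two maxima differ by
$o_p(1)$. This proves conclusion (i) for both normalizers.\qed

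\subsection{Proof of Theorem~\ref{thm:multi}}

Fix $\eta>0$ and take $M$ from Proposition~\ref{pro:main}. Let $m$ be the smallest
positive integer with $m\delta^2\ge M\bar\rho(m)$. For large $n$, it exists and
$m\le\iota_n$. Since $\bar\rho(x)\le n/x$, minimality gives $(m-1)^2\delta^2\le Mn$.
In particular, $m=o(n)$. We work on the event of Proposition~\ref{pro:main}.

We show by induction that every call of the algorithm is made on an interval $(s,e]$
with $|s-k_a|<m$ and $|e-k_b|<m$, for some $0\le a<b\le J+1$. This holds for the first
call.

If $b=a+1$, then every candidate $k$ has $d(k)\ge h-(m-1)$. By (b),
$T_n(k)\le C_*(1+M)<K_n$, so the call stops without recording a point.

If $b>a+1$, then $k_{a+1},\dots,k_{b-1}$ are all candidates, because
$\epsilon_on>h+m$. By (a), the maximum exceeds $K_n$. By (c), the maximizer
$\widehat k$ is within $\zeta n$ of some $k_i$. Since $\zeta n<h-m$, we must have
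$a<i<b$. Then (d) gives $|\widehat k-k_i|<m$, and the next two calls have the stated
form with index pairs $(a,i)$ and $(i,b)$.

Thus each change is recorded exactly once, with error less than $\iota_n$, and no
other point is recorded. This happens with probability at least $1-\eta$ for all large
$n$, and $\eta$ is arbitrary.\qed

\end{document}
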